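\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\A{\mathcal{A}}
\def\M{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{How Few Matrices Can an Algebraic Lift of the Constrained Joint Spectral Radius Use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and A\c{c}{\i}kme\c{s}e expressed the joint spectral radius of $n\times n$ matrices constrained by an automaton as the ordinary joint spectral radius of a lifted system, using one matrix per mode instead of one per transition. We determine how much further the number of matrices can be reduced. Let $\lambda$ be the growth rate of the number of accepted words. Among lifts that are sums of Kronecker products of constant matrices with the modes, valid for every $n$, the minimum is exactly $\lceil\lambda\rceil$. Linear lifts on tensor powers go below this number: for $\lambda>1$ and any $p\ge2$, we construct one with $p$ matrices of dimension $O(n^{\lceil\log_p\lambda\rceil})$. For a fixed automaton and $n\to\infty$, this dimension is optimal up to a constant factor among all polynomial lifts, of any degree, that are robust. Robustness means that when the data vary in time, the lifted system grows no faster than the data can under arbitrary switching. The standard lifts have this property.
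\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A=(A_1,\dots,A_m)$ be a tuple of real $n\times n$ matrices, the modes of the switched system $x_{k+1}=A_{\sigma_k}x_k$. For a word $w=w_1\dots w_k$ over $[m]=\{1,\dots,m\}$, put $A_w=A_{w_k}\cdots A_{w_1}$. The worst growth rate under arbitrary switching is the \emph{joint spectral radius} (JSR) \cite{jungers},
\[
\rho(\A)=\lim_{k\to\infty}\max_{w\in[m]^k}\|A_w\|^{1/k}.
\]

Now restrict the switching by a deterministic finite automaton (DFA) $\M$ with $\ell$ states and a partial transition function. Every state is assumed to have an outgoing transition, and a word is accepted if it labels a path starting at any state. Let $L_k$ be the set of accepted words of length $k$. The \emph{constrained joint spectral radius} (CJSR) \cite{dai,philippe} and the \emph{growth rate} of $\M$ are
\[
\rho(\A,\M)=\lim_{k\to\infty}\max_{w\in L_k}\|A_w\|^{1/k},
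\qquad
\lambda=\lim_{k\to\infty}|L_k|^{1/k}\in[1,m].
\]

Lifting turns a CJSR into a JSR. Kozyakin \cite{kozyakin} gave a lift for Markovian constraints. Wang et al.\ \cite{wang} gave one for automata, with a matrix of dimension $n\ell$ for each transition. Xu and A\c{c}{\i}kme\c{s}e \cite[Theorem 2]{xu} showed that $m$ matrices of that dimension are enough:
\begin{equation}\label{eq:xu}
\rho(\A,\M)=\rho(F_1\otimes A_1,\dots,F_m\otimes A_m),
\end{equation}
where $(F_i)_{q'q}$ is $1$ if the symbol $i$ takes $q$ to $q'$, and $0$ otherwise. Their lift has been used to find fast-growing products \cite{zhang} and to analyze controllers that miss deadlines \cite{vreman}.

The number $p$ of lifted matrices is the branching factor of a search over products, and it governs the approximation guarantee of Blondel and Nesterov \cite{bn}. Jungers and Blondel \cite[Theorem 3]{jb} replace any $m$ matrices by two of dimension $(2m-1)n$, but the JSR becomes $\rho(\A)^{1/m}$, so relative errors are amplified. Undoing the root with a Kronecker power costs dimension of order $n^m$. To compare these constructions, we allow the lift to raise the CJSR to a power.

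\begin{definition}\label{def:lift}
Fix $\M$ and $n$. A \emph{lift} with $p$ matrices, dimension $N$ and exponent $\alpha>0$ is a polynomial map $\Phi=(\Phi_1,\dots,\Phi_p):(\R^{n\times n})^m\to(\R^{N\times N})^p$ such that
\begin{equation}\label{eq:exact}
\rho(\Phi(\A))=\rho(\A,\M)^\alpha\quad\text{for all }\A.
\end{equation}
It is \emph{robust} if, for every finite list of tuples $\A^1,\dots,\A^k$,
\begin{equation}\label{eq:robust}
\rho\big(\Phi(\A^1)\cup\dots\cup\Phi(\A^k)\big)\le\rho(\A^1\cup\dots\cup\A^k)^\alpha .
\end{equation}
A \emph{Kronecker lift} is a formula $\Phi_j(\A)=\sum_{i}G_{j,i}\otimes A_i$, with constant real square matrices $G_{j,i}$, that satisfies \eqref{eq:exact} with $\alpha=1$ for every $n$.
\end{definition}

The right side of \eqref{eq:robust} ignores the constraint. The condition only asks that the lift create no extra growth when its data change from step to step. Every Kronecker lift is robust (Proposition~\ref{prop:auto}), which covers \cite{kozyakin,wang,xu}. Multiplying out the lifted matrices shows that the same holds for the product lift \cite{philippe}, Kronecker and symmetric powers \cite{bn,pj}, and the reduction of \cite{jb}. Compositions of robust lifts are robust.

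Our results are as follows.
\begin{enumerate}
\item[i)] Fix $\M$ with $\lambda>1$, an integer $p\ge2$ and a rational $\alpha>0$. As $n\to\infty$, the least dimension of a robust lift is $\Theta(n^T)$, where
\[
T=\lceil\alpha\log_p\lambda\rceil
\]
(Theorem~\ref{thm:main}). The lower bound assumes no tensor structure and no bound on the degree. For $\alpha=1$ the upper bound is attained by a linear map.
\item[ii)] For every $\M$, the least number of matrices in a Kronecker lift is $\lceil\lambda\rceil$ (Corollary~\ref{cor:kron}).
\item[iii)] For some automata, a robust linear lift with even one matrix fewer than \eqref{eq:xu} needs dimension $2^{\Omega(\ell)}n$ for large $n$, although dimension $O(n)$ is attainable (Example~\ref{ex:burst}).
\end{enumerate}
We know of no earlier lower bound on this trade-off. The closest work is the entropy bound of Legat, Parrilo and Jungers \cite{lpj}, discussed in Remark~\ref{rem:lpj}.

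Section~\ref{sec:pre} collects standard facts. Section~\ref{sec:upper} constructs the lifts. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

We write $e_t$ for standard basis vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|_2$ for the Euclidean and spectral norms. Put $\|\A\|=\max_i\|A_i\|_2$. Scalar multiplication and conjugation act on each matrix of a tuple. Let $F=\sum_iF_i$. A word labels at most $\ell$ paths of $\M$, so $\lambda=\rho(F)$.

The following facts will be used.
\begin{enumerate}
\item[(F1)] Let $\Sigma$ be a finite set of real or complex matrices. Every product of length $k$ has spectral radius at most $\rho(\Sigma)^k$. In any operator norm, some product of length $k$ has norm at least $\rho(\Sigma)^k$. The JSR of a block triangular set is the largest JSR of its diagonal blocks \cite{jungers}.
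\item[(F2)] (Burnside.) A nonzero semigroup in $\C^{d\times d}$ with no nontrivial invariant subspace spans $\C^{d\times d}$ \cite{rr}.
\item[(F3)] (Auerbach.) Every norm on $\C^d$ has a basis of unit vectors whose dual functionals also have norm one \cite{lt}. In that basis, $\max_{a,b}|S_{ab}|\le\|S\|\le\sum_{a,b}|S_{ab}|$ for every operator $S$.
\item[(F4)] Fix a basis of $\C^n$. A finite-dimensional representation of $\mathfrak{sl}_n(\C)$ is a direct sum of weight spaces. The \emph{weights} are classes $\mu\in\Z^n/\Z\mathbf 1$, and a traceless matrix $\operatorname{diag}(x)$ acts on the space of weight $\mu$ as the scalar $\langle\mu,x\rangle$. Permuting coordinates preserves the weights and their multiplicities. If $\mu$ is a weight and $\mu_a>\mu_b$, then $\mu-e_a+e_b$ is a weight \cite[Sections 20--21]{humphreys}.
\end{enumerate}

\begin{proposition}\label{prop:auto}
Every Kronecker lift is robust.
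\end{proposition}
\begin{proof}
Let $\Sigma$ be the union of finitely many tuples, and let $\A^1,\dots,\A^k$ be any sequence of them. Define a tuple $\mathcal B$ of dimension $kn$ by $B_i=\sum_{s=1}^ke_{s+1}e_s^\top\otimes A_i^s$, with indices modulo $k$. Then $\rho(\mathcal B,\M)\le\rho(\mathcal B)\le\rho(\Sigma)$.

Let $d$ be the size of the $G_{j,i}$ and let $v\in[p]^k$. The product $\Phi_v(\mathcal B)$ preserves $\R^d\otimes e_1\otimes\R^n$ and acts there as $\Phi_{v_k}(\A^k)\cdots\Phi_{v_1}(\A^1)$. By \eqref{eq:exact} in dimension $kn$, this last product has spectral radius at most $\rho(\Sigma)^k$. The Berger--Wang theorem \cite{bw}, which computes the JSR from spectral radii of products, gives \eqref{eq:robust}.
\end{proof}

\section{Lifts with a Prescribed Number of Matrices}\label{sec:upper}

A lifted step with $p$ choices conveys $\log_2p$ bits, while an accepted word carries $\log_2\lambda$ bits per symbol. If the first number is smaller, the word must be read more slowly. We recover the lost growth by applying each mode to several tensor factors, one after another.

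\subsection{Re-encoding the DFA}

The next lemma is a form of state splitting from symbolic dynamics and constrained coding \cite{agw,marcus,ach}. We include the short proof.

Throughout this section, delete all transitions between different strongly connected components of $\M$, and then all states left without transitions. By \eqref{eq:xu} and (F1), this changes neither $\rho(\cdot,\M)$ nor $\lambda$.

\begin{lemma}\label{lem:split}
Let $D,P$ be positive integers with $P\ge\lambda^D$. There is a deterministic automaton $\mathcal N$ with $P$ input symbols, possibly with dead ends, whose transitions carry outputs in $[m]^D$, such that for every $k$ the outputs of its paths of length $k$ are exactly the words of $L_{kD}$.
\end{lemma}
\begin{proof}
We first find a positive integer row vector $x$ with $xF^D\le Px$. On a component with Perron root $\lambda'$, take a positive left Perron vector. If $(\lambda')^D<P$, the inequality is strict and holds for a nearby rational vector. If $(\lambda')^D=P$, the vector lies in the kernel of an integer matrix, and rational vectors are dense in that kernel. Now clear denominators.

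The states of $\mathcal N$ are the pairs $(q,a)$ with $a\in[x_q]$. For fixed $q$, consider all pairs $(\gamma,a')$ in which $\gamma$ is a path of length $D$ from $q$ to some $q'$ and $a'\in[x_{q'}]$. There are $(xF^D)_q\le Px_q$ of them, so we can assign to them distinct pairs $(a,b)\in[x_q]\times[P]$. For each assignment, add a transition from $(q,a)$ to $(q',a')$ with input $b$, whose output is the label of $\gamma$.

The result is deterministic, and its paths project to paths of $\M$. Conversely, each $\gamma$ has a copy ending at every copy of its last state. A path of $\M$ of length $kD$ can therefore be reproduced in $\mathcal N$ by working backward from its end.
\end{proof}

\subsection{Construction of the Lifted System}

\begin{proposition}\label{prop:upper}
Let $\alpha>0$ be rational and let $p,T$ be positive integers with $p^T\ge\lambda^\alpha$. For every $n$ there is a robust lift with $p$ matrices, exponent $\alpha$ and dimension $c_0n^T$, where $c_0$ does not depend on $n$. It is linear if $\alpha=1$, and it is a Kronecker lift if $\alpha=T=1$.
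\end{proposition}
\begin{proof}
i) Write $\alpha=D/E$ in lowest terms and put $J=TE$, so that $p^J\ge\lambda^D$. Take $\mathcal N$ from Lemma~\ref{lem:split}, with input alphabet $[p]^J$.

Let $Y$ be the set of triples $y=(s,b,c)$, where $s$ is a state of $\mathcal N$, the input $b\in[p]^J$ is defined at $s$, and $c\in[p]^t$ with $0\le t<J$. Call $t$ the \emph{phase} of $y$. The transition $(s,b)$ is the one being executed, and $c$ is the part of the next input read so far. Let $s'$ be the endpoint of this transition and $w\in[m]^D$ its output. For $j\in[p]$ set
\[
y\cdot j=\begin{cases}(s,b,cj),&t<J-1,\\ (s',cj,\varnothing),&t=J-1\text{ and }cj\text{ is defined at }s',\end{cases}
\]
and leave $y\cdot j$ undefined otherwise. Define
\[
B_y=\begin{cases}I_n^{\otimes t}\otimes A_w\otimes I_n^{\otimes(T-1-t)},&t<T,\\ I_n^{\otimes T},&t\ge T,\end{cases}
\qquad
\Phi_j(\A)=\sum_{y:\ y\cdot j\text{ defined}}e_{y\cdot j}e_y^\top\otimes B_y .
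\]
The dimension is $|Y|n^T$. If $\alpha=1$, then $D=1$ and $J=T$, which gives the stated forms.

ii) As in \cite{kozyakin,xu}, we measure a block matrix by the largest sum of the spectral norms in a block column. Each block column of a product $\Phi_v(\A)$ has at most one nonzero block, the product of the $B_y$ along a run in $Y$.

A run of length $kJ$ meets each phase exactly $k$ times, during $k$ consecutive transitions of $\mathcal N$. Its product is therefore $A_{u_1}\otimes\dots\otimes A_{u_T}$ for some $u_1,\dots,u_T\in L_{kD}$.

Conversely, let $u\in L_{kD}$. Extend it to a word of $L_{(k+1)D}$, and choose a path of $\mathcal N$ with that output. Suppose it starts at $s$ and has inputs $b_0,\dots,b_k$. The run from $(s,b_0,\varnothing)$ on the word $b_1\dots b_k$ has product $A_u^{\otimes T}$. Hence
\[
\max_{v\in[p]^{kJ}}\|\Phi_v(\A)\|=\max_{u\in L_{kD}}\|A_u\|_2^T .
\]
Taking $kJ$-th roots proves \eqref{eq:exact}, since $DT/J=\alpha$.

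iii) If the tuple changes from step to step, each of the $T$ tensor factors is still a product of $kD$ matrices from the union of the tuples. This proves \eqref{eq:robust}.
\end{proof}

\begin{example}\label{ex:three}
The four-state automaton used in \cite{philippe,xu} allows any symbol after $1$, the symbols $1,3$ after $2$, the symbols $1,2$ after $3$, and only $1$ after $4$. It has $\lambda=(3+\sqrt5)/2\approx2.618$. The lift of \cite{wang} has nine matrices and the lift \eqref{eq:xu} has four, both in dimension $4n$. Three suffice in the same dimension:
\[
\begin{pmatrix}0&0&0&0\\0&0&0&0\\A_1&A_1&A_1&A_4\\0&0&0&0\end{pmatrix},\quad
\begin{pmatrix}0&0&0&A_2\\0&0&0&0\\0&0&0&0\\A_1&A_1&A_1&0\end{pmatrix},\quad
\begin{pmatrix}0&A_2&0&0\\A_3&0&0&A_3\\0&0&0&0\\0&0&0&0\end{pmatrix}.
\]
The first two block coordinates record that the last symbol was $2$ or $3$, respectively. The third records that the last symbol was $1$ or $4$ and the next will be $1$. The fourth records that the last symbol was $1$ and the next will not be. The runs spell exactly the accepted words, so the norm computation in step ii) applies.
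\end{example}

\section{Optimality of the Lifted Dimension}\label{sec:lower}

The lower bound has three steps. A robust lift must respect changes of coordinates in $\R^n$, so its irreducible parts carry representations of $\mathfrak{sl}_n$. If the dimension is small, all weights are small. Small weights then force the lift to advance through a switching word at a definite speed, and a counting argument limits that speed.

\subsection{Symmetry of a Robust Lift}

Let $\Phi$ be a robust lift. By a constant complex change of basis, put all the matrices $\Phi_j(\A)$ in a common block triangular form with irreducible diagonal blocks. A \emph{component} of $\Phi$ is a diagonal block $\Psi=(\Psi_1,\dots,\Psi_p)$ that is not identically zero. Being polynomial, it extends to complex tuples.

\begin{lemma}\label{lem:sym}
Let $\Psi$ be a component of size $d$.
\begin{enumerate}
\item[(a)] The semigroup generated by all $\Psi_j(\A)$ with $\A$ real and $\|\A\|\le1$ is bounded.
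\item[(b)] There is a representation $\pi$ of $\mathfrak{sl}_n(\C)$ on $\C^d$ such that, for all $X\in\mathfrak{sl}_n(\C)$ and all complex $\A$,
\[
\Psi_j(e^X\A e^{-X})=e^{\pi(X)}\Psi_j(\A)e^{-\pi(X)} .
\]
\item[(c)] There is a decomposition $\C^d=\bigoplus_{h\in\R}U_h$ such that the homogeneous part of degree $r$ of each $\Psi_j$ maps $U_h$ into $U_{h+r-\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) For fixed $j_1,\dots,j_k$, put
\[
\tau(\A^1,\dots,\A^k)=\tr\big(\Psi_{j_k}(\A^k)\cdots\Psi_{j_1}(\A^1)\big).
\]
By \eqref{eq:robust} and (F1), for real tuples,
\begin{equation}\label{eq:trace}
|\tau(\A^1,\dots,\A^k)|\le d\,\rho(\A^1\cup\dots\cup\A^k)^{\alpha k}.
\end{equation}
The values of a polynomial map on a ball span the same space as all its values. So the semigroup in (a) is nonzero and irreducible, and by (F2) it contains a basis $S_1,\dots,S_{d^2}$ of $\C^{d\times d}$. Each of its elements $S$ satisfies $|\tr(SS_a)|\le d$ for all $a$. The trace pairing is nondegenerate, which proves (a). This way of obtaining boundedness is standard; compare \cite[Proposition 2]{pv}.

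ii) Conjugate all the tuples by $I+se_ae_b^\top$, where $a\ne b$ and $s\in\R$. Then $\tau$ becomes a polynomial in $s$, while the right side of \eqref{eq:trace} does not change. A bounded polynomial is constant. These matrices generate $SL_n(\R)$, so $\tau$ is invariant under simultaneous conjugation by $SL_n(\R)$.

Similarly, $\tau(\kappa\A^1,\dots,\kappa\A^k)$ is a polynomial in $\kappa$ bounded by a constant times $\kappa^{\alpha k}$ for all $\kappa>0$. Letting $\kappa\to0$ and $\kappa\to\infty$ shows that it equals $\kappa^{\alpha k}\tau(\A^1,\dots,\A^k)$.

iii) For $\gamma=(g,\kappa)\in SL_n(\R)\times\R_{>0}$, put $\Psi_j^\gamma(\A)=\kappa^{-\alpha}\Psi_j(\kappa g\A g^{-1})$. By ii), replacing $\Psi$ by $\Psi^\gamma$ in a product preserves its trace. The products of either family span $\C^{d\times d}$.

Suppose a linear combination of $\Psi$-products vanishes. The corresponding combination of $\Psi^\gamma$-products is then trace-orthogonal to every $\Psi^\gamma$-product, so it vanishes too. Thus $\Psi_j(\A)\mapsto\Psi^\gamma_j(\A)$ extends to a surjective algebra homomorphism of $\C^{d\times d}$, hence to an automorphism $\Theta_\gamma$. Evaluating on generators gives $\Theta_{\gamma\gamma'}=\Theta_\gamma\Theta_{\gamma'}$. Evaluating on a basis of products shows that $\Theta_\gamma$ is smooth in $\gamma$.

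iv) The differential of $\Theta$ is a Lie algebra homomorphism into the derivations of $\C^{d\times d}$. Each derivation is the commutator with a unique traceless matrix. We obtain a representation $\pi$ of $\mathfrak{sl}_n(\R)$ and a matrix $H$ such that $\Theta_{(e^X,1)}$ is conjugation by $e^{\pi(X)}$ and $\Theta_{(I,\kappa)}$ is conjugation by $\kappa^H$.

Extend $\pi$ complex-linearly. Both sides of (b) are entire in $(X,\A)$ and agree at real points, so (b) holds.

Finally, differentiate $\kappa^{-\alpha}\Psi_j(\kappa\A)=\kappa^H\Psi_j(\A)\kappa^{-H}$ at $\kappa=1$. The part $\Psi_{j,r}$ of degree $r$ satisfies $[H,\Psi_{j,r}]=(r-\alpha)\Psi_{j,r}$. Let $U_h$ be the sum of the generalized eigenspaces of $H$ whose eigenvalues have real part $h$. This gives (c).
\end{proof}

\begin{lemma}\label{lem:weights}
Let $R\ge0$ be an integer and $n\ge3(R+1)$. In a representation of $\mathfrak{sl}_n(\C)$ of dimension less than $\binom n{R+1}$, every weight has a representative $\mu\in\Z^n$ with $\|\mu\|_1\le R$.
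\end{lemma}
\begin{proof}
Put $T=R+1$. We claim that every weight takes some value at more than $n-T$ coordinates. Otherwise some union of its level sets has size $s\in[T,n-T]$: use one level set of size at least $T$ if there is one, and if not, add level sets until the size first reaches $T$. Permuting coordinates then gives at least $\binom ns\ge\binom nT$ vectors. They have the same coordinate sum, so they are distinct weights. This contradicts the dimension bound.

Choose the representative $\mu$ whose most frequent value is $0$. Its support has size at most $R$. If $\|\mu\|_1>R$, some entry has absolute value at least $2$. By (F4), moving one unit of that entry to a zero coordinate gives a weight with the same $\ell_1$ norm and one more nonzero entry. Repeat until the support has size exactly $T$. The resulting weight takes no value more than $n-T$ times, contrary to the claim.
\end{proof}

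\subsection{A Family of Test Systems}

Let $2\le K\le n/2$, and read indices $t\in[K]$ cyclically. Put $\omega_t=(e_{2t-1}+\mathrm i\,e_{2t})/\sqrt2$. These vectors and their complex conjugates are orthonormal. Complete $\omega_1,\dots,\omega_K$ to an orthonormal basis of $\C^n$, and take all weights with respect to that basis. For $z\in\C^{K\times m}$, define $\A(z)$ by
\[
A_i(z)=\sum_{t=1}^Kz_{t,i}\,\omega_{t+1}\omega_t^* .
\]
We abbreviate $\Psi_j(\A(z))$ to $\Psi_j(z)$, and write $\mathbb D$ for the polydisc $|z_{t,i}|\le1$.

Let $\Gamma_K$ be the set of labels of closed paths of length $K$ in $\M$. For $w\in\Gamma_K$, define $z^w\in\mathbb D$ by $z^w_{t,i}=1$ if $i=w_t$, and $z^w_{t,i}=0$ otherwise.

\begin{lemma}\label{lem:test}
Each component $\Psi$ has a vector norm whose operator norm satisfies $\|\Psi_j(z)\|\le1$ for all $j$ and all $z\in\mathbb D$. For each $w\in\Gamma_K$, some component satisfies $\rho(\Psi(z^w))=1$.
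\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sym}(c), the block from $U_h$ to $U_{h'}$ of $\Psi_{j_k}(\A^k)\cdots\Psi_{j_1}(\A^1)$ is either zero or a homogeneous polynomial of degree $r=\alpha k+h'-h$ in $(\A^1,\dots,\A^k)$. For $z^1,\dots,z^k\in\mathbb D$, substitute
\[
\A^s=e^{\mathrm i\theta}\A(z^s)+e^{-\mathrm i\theta}\overline{\A(z^s)} .
\]
These tuples are real and have norm at most $1$. By Lemma~\ref{lem:sym}(a), the block becomes a trigonometric polynomial in $\theta$ bounded by a constant that depends only on $\Psi$. Its coefficient of $e^{\mathrm ir\theta}$ is the value of the same block at $\A^s=\A(z^s)$. Therefore all products of the matrices $\Psi_j(z)$, $z\in\mathbb D$, are uniformly bounded. The required norm is $\|\xi\|=\sup_S\|S\xi\|_2$, where $S$ ranges over these products and the identity.

The tuple $\A(z^w)$ is conjugate under $SL_n(\C)$ to the real tuple $\A^w$ given by $A_i^w=\sum_{t:\,w_t=i}e_{t+1}e_t^\top$. We have $\|\A^w\|=1$. Every power of $w$ is accepted, and its product fixes $e_1$. Hence $\rho(\A^w,\M)=1$. By \eqref{eq:exact} and (F1), some component has JSR $1$ at $\A^w$. Exponentials generate $SL_n(\C)$, so Lemma~\ref{lem:sym}(b) gives the same JSR at $\A(z^w)$.
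\end{proof}

\subsection{The Main Result}

\begin{proposition}\label{prop:lower}
Let $p\ge1$ and $R\ge0$ be integers with $p^R<\lambda^\alpha$. There is $n_0=n_0(\M,p,\alpha,R)$ such that for $n\ge n_0$, every robust lift with $p$ matrices and exponent $\alpha$ has dimension $N\ge\binom n{R+1}$.
\end{proposition}
\begin{proof}
Suppose that $n\ge3(R+1)$ and $N<\binom n{R+1}$. Let $2\le K\le n/2$ and put $k=\lfloor RK/\alpha\rfloor+1$, so that $\alpha k>RK$. We will show that
\begin{equation}\label{eq:count}
|\Gamma_K|\le4N^{12}p^k .
\end{equation}
Give each component the norm of Lemma~\ref{lem:test}, and take matrix entries in a basis as in (F3).

i) For a component $\Psi$ and a word $v\in[p]^k$, expand the product $\Psi_v(z)$ into monomials:
\[
\Psi_v(z)=\sum_\beta C_\beta z^\beta .
\]
The \emph{profile} of $z^\beta$ is the vector $\eta$ with $\eta_t=\sum_i\beta_{t,i}$.

Conjugating $\A(z)$ by $e^{\operatorname{diag}(x)}$ multiplies $z_{t,i}$ by $e^{x_{t+1}-x_t}$. By Lemma~\ref{lem:sym}(b), $C_\beta$ therefore shifts weights by $\nu=\sum_t\eta_t(e_{t+1}-e_t)$. If $C_\beta\ne0$, Lemma~\ref{lem:weights} gives $\nu=\mu'-\mu+c\mathbf 1$ for an integer $c$ and weights with $\|\mu\|_1,\|\mu'\|_1\le R$. Summing coordinates gives $n|c|\le2R$, so $c=0$. Thus
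\[
\sum_{t=1}^K|\eta_t-\eta_{t-1}|=\|\nu\|_1\le2R .
\]
The sum is cyclic, so $\max_t\eta_t-\min_t\eta_t\le R$.

Let $\Psi_v^+$ be the sum of the terms of $\Psi_v$ of degree at least $\alpha k$. Their degree exceeds $RK$, so $\max_t\eta_t>R$. Hence \emph{every monomial of $\Psi_v^+$ has $\eta_t\ge1$ for all $t$.}

A profile is determined by $\nu$ and the total degree. The vector $\nu$ takes at most $N^2$ values, and by Lemma~\ref{lem:sym}(c) so does the degree. Thus at most $N^4$ profiles occur in $\Psi_v$.

ii) Fix $w\in\Gamma_K$ and a component, of size $d$, with $\rho(\Psi(z^w))=1$. By (F1), there are words $v^1,\dots,v^d\in[p]^k$ such that the matrices $S_a=\Psi_{v^a}(z^w)$ satisfy $\|S_d\cdots S_1\|\ge1$. Put $S_a^+=\Psi^+_{v^a}(z^w)$ and $\varepsilon=\max_a\|S_a^+\|$.

By Lemma~\ref{lem:sym}(c), $S_a-S_a^+$ maps each $U_h$ into $\bigoplus_{h'<h}U_{h'}$. At most $d$ of the spaces $U_h$ are nonzero, so
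\[
(S_d-S_d^+)\cdots(S_1-S_1^+)=0 .
\]
Expanding and using $\|S_a\|\le1$ gives $1\le(1+\varepsilon)^d-1$, whence $\varepsilon\ge1/(2N)$. By (F3), for some $v\in[p]^k$ an entry of $\Psi_v^+(z^w)$ has modulus at least $1/(2N^3)$. Assign to $w$ this component, word and entry. There are at most $N^2p^k$ possible assignments.

iii) Fix one assignment, and let $\psi(z)$ be the corresponding entry of $\Psi_v(z)$. It has modulus at most $1$ on $\mathbb D$. By Parseval's identity on the torus $|z_{t,i}|=1$, the squared moduli of its coefficients sum to at most $1$.

Let $w$ have this assignment. By i), a monomial of $\Psi^+_v$ that does not vanish at $z^w$ has the form $\prod_tz_{t,w_t}^{\eta_t}$ with every $\eta_t\ge1$. There are at most $N^4$ such monomials, and each of them determines $w$. By ii) and the Cauchy--Schwarz inequality, their coefficients in $\psi$ contribute at least $1/(4N^{10})$ to the Parseval sum. Different words $w$ use disjoint sets of monomials. At most $4N^{10}$ words therefore share an assignment, which proves \eqref{eq:count}.

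iv) Let $K$ be the largest multiple of $\ell!$ not exceeding $n/2$. By the Perron--Frobenius theorem, every eigenvalue of $F$ of modulus $\lambda$ has $K$-th power $\lambda^K$. So $\tr F^K\ge\lambda^K/2$ for large $n$, and $|\Gamma_K|\ge\lambda^K/(2\ell)$. Since $N\le n^{R+1}$, inequality \eqref{eq:count} gives
\[
\big(\lambda p^{-R/\alpha}\big)^K\le8\ell p\,n^{12(R+1)} .
\]
The left side grows exponentially in $n$, so this fails for all large $n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\M$ have growth rate $\lambda>1$, let $p\ge2$, and let $\alpha>0$ be rational. Put $T=\lceil\alpha\log_p\lambda\rceil$. Let $N_{\min}(n)$ be the least dimension of a robust lift with $p$ matrices and exponent $\alpha$. There are constants $c_0,n_0$, depending only on $\M,p,\alpha$, such that
\[
\binom nT\le N_{\min}(n)\le c_0n^T\qquad\text{for all }n\ge n_0 .
\]
For $\alpha=1$, the upper bound is attained by a linear lift.
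\end{theorem}
\begin{proof}
We have $p^{T-1}<\lambda^\alpha\le p^T$. Apply Proposition~\ref{prop:upper}, and Proposition~\ref{prop:lower} with $R=T-1$.
\end{proof}

\begin{corollary}\label{cor:kron}
For every $\M$, the least number of matrices in a Kronecker lift is $\lceil\lambda\rceil$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:upper} with $\alpha=T=1$ attains this number. A Kronecker lift has dimension $O(n)$ and is robust by Proposition~\ref{prop:auto}. If it had $p<\lambda$ matrices, Proposition~\ref{prop:lower} with $R=1$ would force dimension at least $\binom n2$ for large $n$.
\end{proof}

In particular, no Kronecker lift for Example~\ref{ex:three} has fewer than three matrices. With two matrices and $\alpha=1$, the least dimension of a robust lift for that automaton is $\Theta(n^2)$.

When $p\ge\lambda$, a linear lift of dimension $O(n)$ exists, but its constant can be forced to be large.

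\begin{proposition}\label{prop:const}
Let $\M$ be strongly connected and let $k\ge1$. For all sufficiently large $n$, every robust linear lift with $p$ matrices and exponent $1$ has dimension $N\ge n\sqrt{|L_k|/p^k}$.
\end{proposition}
\begin{proof}
Each word of $L_k$ is a prefix of the label of a closed path. Let $K>k$ be a common multiple of the lengths of one such path for each word. For large $n$ we have $n\ge\max(2K,6)$, and we may assume $N<\binom n2$.

By Lemma~\ref{lem:weights}, the weights of each component are among $0$ and $\pm e_t$. Let $W_t^\pm$ be its space of weight $\pm e_t$. By (F4), the dimension $d_\pm$ of this space is independent of $t$. Summing over components gives $n\sum(d_++d_-)\le N$.

The coefficient of $z_{t,i}$ in $\Psi_j(z)$ shifts weights by $e_{t+1}-e_t$. It therefore maps $W_t^+$ to $W_{t+1}^+$ and $W_{t+1}^-$ to $W_t^-$, and it annihilates all other weight spaces. For $v\in[p]^k$, the maps $W_1^+\to W_{k+1}^+$ and $W_{k+1}^-\to W_1^-$ induced by $\Psi_v(z)$ thus have the form
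\[
\sum_{u\in[m]^k}z_{1,u_1}\cdots z_{k,u_k}\,C^\pm_{v,u} .
\]
In the norm of Lemma~\ref{lem:test}, they are contractions for $z\in\mathbb D$.

Let $u\in L_k$ be a prefix of $w\in\Gamma_K$, and choose a component with $\rho(\Psi(z^w))=1$. Then $\|C^\pm_{v,u}\|=1$ for some sign and some $v$. Otherwise every weight vector would shrink by a fixed factor on each turn around the cycle, and the JSR would be less than $1$.

Choose a linear functional $\phi$ of norm one with $\phi(C^\pm_{v,u})=1$. Parseval's identity gives $\sum_{u'}|\phi(C^\pm_{v,u'})|^2\le1$, so $\phi(C^\pm_{v,u'})=0$ for $u'\ne u$. For a fixed component, sign and $v$, the coefficients of norm one are therefore linearly independent, and there are at most $d_\pm^2$ of them. Hence
\[
|L_k|\le p^k\sum(d_+^2+d_-^2)\le p^k(N/n)^2 .\qedhere
\]
\end{proof}

\begin{example}\label{ex:burst}
Let $m=4$, and let $\M$ advance around a cycle of $\ell=2s$ states. Allow all four symbols on the first $s$ steps and only the symbol $1$ on the rest. Then $\lambda=2$, so a Kronecker lift with two matrices exists. However, $|L_s|=4^s$. For large $n$, a robust linear lift with three matrices must have dimension at least $(4/3)^{\ell/4}n$, whereas the four matrices of \eqref{eq:xu} have dimension $\ell n$. Marcus and Roth \cite{mr} proved lower bounds of a similar kind on the number of states of finite-state encoders. Proposition~\ref{prop:const} also covers lifts that do not come from any graph.
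\end{example}

\begin{remark}
Theorem~\ref{thm:main} applies to arbitrary switching among $m\ge2$ modes, where $\lambda=m$. The pair constructed in \cite{jb} has dimension $O(n)$ and exponent $1/m$. By the theorem, a robust lift to a pair in dimension $O(n)$ exists for a rational exponent $\alpha$ exactly when $\alpha\le1/\log_2m$. If the JSR is to be preserved, the optimal dimension of a robust lift to a pair is $\Theta(n^{\lceil\log_2m\rceil})$, in place of the order $n^m$ obtained by combining \cite{jb} with a Kronecker power.
\end{remark}

\begin{remark}\label{rem:lpj}
For $p$ matrices, $\rho(\sum_j\Phi_j\otimes\Phi_j)^{1/2}$ approximates their JSR within a factor $\sqrt p$ \cite{bn}. Applied after a lift, this guarantees the CJSR within a factor $p^{1/(2\alpha)}$. For fixed $p$ and $\alpha$, Proposition~\ref{prop:lower} shows that robust lifts of dimension $o(n^{T+1})$, with $T$ a positive integer, must satisfy
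\[
p^{1/(2\alpha)}\ge\lambda^{1/(2T)} .
\]
Proposition~\ref{prop:upper} comes arbitrarily close to equality in dimension $O(n^T)$. The right side is the factor that Legat, Parrilo and Jungers \cite[Theorem 2]{lpj} proved for sum-of-squares programs of degree $2T$. Their factor is thus the exact limit of the guarantee obtainable from a robust lift followed by the $\sqrt p$ bound. This does not restrict other approximation algorithms.
\end{remark}

\section{Conclusion}\label{sec:con}

The $m$ matrices in the lift of Xu and A\c{c}{\i}kme\c{s}e can be reduced to $\lceil\lambda\rceil$ by a Kronecker lift, and no further. For $\lambda>1$ and $p\ge2$, a robust polynomial lift that preserves the CJSR with $p$ matrices needs dimension of order $n^{\lceil\log_p\lambda\rceil}$, and a linear lift attains this order.

Two restrictions remain. The lower bounds hold for large $n$ with the automaton fixed, and they do not settle small cases such as $n=2$. Also, robustness is automatic for Kronecker lifts but is an assumption for general polynomial lifts. It is used only to obtain \eqref{eq:trace} for distinct tuples. We do not know whether Theorem~\ref{thm:main} holds without it.

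\end{document}
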